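\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RFV}{\mathrm{RFV}}
\newcommand{\CRF}{\mathrm{CRF}}

\title{Which trajectories of the relative frailty variance can selection produce?\\ Discrete frailties as the extremal time-invariant models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a time-invariant frailty multiplies the hazard rate, the relative frailty variance (RFV) among survivors changes through selection alone. We determine which changes are possible if the frailty distribution is unrestricted. The RFV is viewed as a function of the mean frailty of survivors, a scale that in shared frailty models can be recovered, up to a constant factor, from the survival and cross-ratio functions. On this scale we give a necessary and sufficient condition for finitely many values of the RFV to arise from some frailty distribution. The condition is a recursive comparison with uniquely determined chains of finite discrete distributions. It leads to a characterization of entire trajectories, to sharp bounds for the RFV at other points and, given an odd number of values, to a sharp upper bound for the cure rate among survivors. We further show that every pattern of $n\ge2$ alternating rises and falls that begins with a rise has a unique most economical explanation, up to scale and time origin. It is a discrete frailty with $\lceil n/2\rceil+1$ classes, and every other frailty distribution needs a strictly larger proportional fall in mean frailty to produce the pattern. The proofs rest on a Descartes-type rule for the crossings of variance functions of natural exponential families.
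\end{abstract}

\section{Introduction}\label{intro}

Frailty models describe differences between individuals or clusters by a latent factor that multiplies the hazard rate (Hougaard, 2000; Wienke, 2010). Frail units tend to fail first, so the composition of the surviving population changes. The relative frailty variance (RFV) records how heterogeneous the survivors are (Hougaard, 1984). In a shared frailty model it equals the cross-ratio function (CRF) minus one, and it can therefore be estimated from clustered event times (Clayton, 1978; Oakes, 1989; Anderson et al., 1992).

Farrington et al.\ (2012) proposed using the shape of the RFV to choose a frailty distribution, and worked out that shape for several families. Bardo and Unkel (2023) took up discrete frailties. They proved that the RFV tends to zero or infinity if the support can be listed in increasing order. They also found non-monotone trajectories, and suggested that the direction of the RFV is informative about a cure rate. Estimation for one discrete family, the Addams family, was developed by Bardo et al.\ (2024). In applications, however, parametric time-invariant models often fail to reproduce the observed association. As Enki et al.\ (2014) point out, this may mean that the families in use are too rigid, or that the frailty itself changes with time. To decide whether a richer family could help, one has to know what the class of \emph{all} time-invariant frailties can produce.

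The survivor distributions form a natural exponential family, so this is a version of the classical question of which functions are variance functions. Answers exist for particular functional forms, such as quadratics (Morris, 1982), cubics (Letac and Mora, 1990), and certain polynomials and power series (Bar-Lev et al., 1992; Chen, 2015; Bar-Lev, 2026). The standard general method is to integrate a candidate function and check whether the result is a Laplace transform. It requires the whole function, and it does not say which finite sets of values, or which peaks and troughs, are compatible with one another. We are not aware of an earlier solution to these two problems.

The present paper solves both, with the RFV regarded as a function of the mean frailty of survivors. Discrete frailties turn out to determine what any frailty can do. We first show that the curve of a $k$-point frailty meets any other curve at most $2k-2$ times. We then obtain an exact criterion for finitely many values to be attainable, and derive sharp bounds from it. Finally, for any pattern of alternating rises and falls that begins with a rise, we find the least selection needed to produce it, and show that essentially one frailty distribution attains this minimum.

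Our results are modelled on the Chebyshev--Markov--Krein theory of moment problems (Karlin and Studden, 1966; Krein and Nudelman, 1977), from which we borrow the idea of an index. That theory does not apply directly, because prescribing the variance at a given mean is not a linear constraint on the distribution. Nonlinear families with a bounded number of crossings were studied abstractly by Tornheim (1950). Our crossing rule adapts Laguerre's proof of Descartes' rule by Rolle's theorem. The result on peaks and troughs has linear predecessors in the theorem that a real polynomial with only real critical points is essentially determined by its critical values (Davis, 1957; Mycielski and Paszkowski, 1960), and in the smoothest interpolants of Pinkus (1988). The covering argument that we use is familiar from the polynomial case.

Section~\ref{model} introduces the model and the mean frailty scale. Section~\ref{shapes} states and interprets the results, and Section~\ref{disc} discusses their scope. All proofs are in the Appendices.

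\section{Univariate and shared frailty models on the mean frailty scale}\label{model}

Let $T^{(1)},\dots,T^{(J)}$, $J\ge1$, be event times that are independent given a frailty $Z$, with conditional hazard rates
\begin{equation}\label{haz}
\lambda^{(j)}(t\mid Z)=Z\lambda_0^{(j)}(t),\qquad \lambda_0^{(j)}(t)>0 .
\end{equation}
Covariates are held fixed. A \emph{frailty distribution} is any probability distribution $\nu$ on $[0,\infty)$ that is not a point mass. Write $\Lambda(t)=\sum_j\int_0^t\lambda_0^{(j)}(u)\,du$ for generic time and $S(t)$ for the probability of no event by time $t$. Among these survivors the distribution of $Z$ is proportional to $e^{-\Lambda(t)z}\nu(dz)$. If its mean is $\mu(t)$ and its variance is $\sigma^2(t)$, then $\RFV(t)=\sigma^2(t)/\mu(t)^2$. For $J\ge2$ we have $\CRF=1+\RFV$, where for $J>2$ we use the CRF of Bardo and Unkel (2023).

The familiar relations $d\mu=-\sigma^2d\Lambda$ and $d(-\ln S)=\mu\,d\Lambda$ give, for $0<t_0<t_1$,
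\begin{equation}\label{clock}
\ln\frac{\mu(t_0)}{\mu(t_1)}=\int_{t_0}^{t_1}\RFV(t)\,d\{-\ln S(t)\}.
\end{equation}
We call $\mu(t_0)/\mu(t_1)$ the \emph{selection ratio} of the period. In a shared frailty model the right-hand side of \eqref{clock} involves only observable functions. Thus $\mu$ is a time scale that is known, up to an irrelevant constant factor, without knowledge of the baseline hazards. It runs backwards: smaller means belong to later times.

A \emph{tilt} of $\nu$ is a probability distribution proportional to $e^{\theta z}\nu(dz)$. Two distributions are \emph{equivalent} if one is a tilt of the other; this amounts to moving the origin of generic time. As $\theta$ ranges over the interior of its admissible interval, the mean of the tilt increases through an open interval $M(\nu)$, whose left end is the infimum of the support. The \emph{variance function} $V_\nu(m)$ is the variance of the tilt with mean $m\in M(\nu)$. It is positive and analytic, and its restriction to any subinterval determines $\nu$ up to equivalence (Morris, 1982). In this notation,
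\[
\RFV(t)=R_\nu(\mu(t)),\qquad R_\nu(m)=V_\nu(m)/m^2 .
\]
We do not distinguish between equivalent distributions from now on.

If $\nu$ has atoms $z_1<\dots<z_k$ and no other support, then $M(\nu)=(z_1,z_k)$ and
\begin{equation}\label{bd}
V_\nu(m)\le(m-z_1)(z_k-m),
\end{equation}
with equality for $k=2$. We extend $V_\nu$ by zero outside $M(\nu)$. The \emph{index} of $\nu$ is $2k-2$ if $z_1>0$, and $2k-3$ if $z_1=0$. It is the number of free parameters of $V_\nu$, and it is odd exactly when there is a cure rate.

\section{Attainable shapes of the RFV}\label{shapes}

\subsection{Crossings with a discrete frailty}

Zeros are always counted with multiplicity.

\begin{theorem}\label{cross}
Let $\nu$ have index $d$, let $\tilde\nu$ be any frailty distribution not equivalent to $\nu$, and consider $D=V_{\tilde\nu}-V_\nu$ on $M(\nu)\cap M(\tilde\nu)$.
\begin{enumerate}
\item[(a)] $D$ has at most $d$ zeros. If it has $d$ zeros, it is positive to the right of the largest.
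\item[(b)] If $\tilde\nu$ also has index $d$, then $D$ has at most $d-1$ zeros.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appA}. In particular, any $2k-1$ points of its curve identify a $k$-point frailty among all frailty distributions.

\subsection{Which values can be attained}

Fix \emph{nodes} $0<m_1<\dots<m_n$ and \emph{data} $v=(v_1,\dots,v_n)\in(0,\infty)^n$. A frailty distribution $\nu$ \emph{attains} $v$ if $m_i\in M(\nu)$ and $V_\nu(m_i)=v_i$ for all $i$. Its RFV is then $v_i/m_i^2$ when the mean frailty is $m_i$.

To describe the attainable data we need the limits of models in which the survivors become almost homogeneous for a while. A \emph{chain} is a finite sequence of finitely supported frailty distributions, called \emph{links}, such that the largest atom of each link is at most the smallest atom of the next. Its index is the sum of the indices of its links. We identify a chain with the sum $P$ of the variance functions of its links; the links can be read off from the components of $\{P>0\}$. A point lies \emph{in} a link $\nu$ if it belongs to $M(\nu)$.

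A chain $P$ is \emph{fitted} to $v$ if $P(m_i)=v_i$ for all $i$ and the number of nodes in each link equals the index of that link. The data are \emph{regular} if a fitted chain exists. We write $P_i$ for a chain fitted to $(v_1,\dots,v_i)$. The empty set of data is regular, with $P_0=0$.

\begin{theorem}\label{interp}
\begin{enumerate}
\item[(a)] A fitted chain is unique. The data $(v_1,\dots,v_n)$ are regular if and only if $(v_1,\dots,v_{n-1})$ are regular and
\begin{equation}\label{test}
v_n>P_{n-1}(m_n).
\end{equation}
\item[(b)] The data are attainable if and only if they are regular or are attained by a distribution of index less than $n$. These cases are mutually exclusive. In the second case no other distribution attains the data. In the first case they are attained both by a distribution with at most $n+1$ atoms and by a distribution with a density.
\end{enumerate}
\end{theorem}

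The proof is in Appendix~\ref{appC}. The criterion works backwards in time: one fits a chain to the latest values and checks that the preceding value lies above it.

The first steps are explicit. Every $v_1>0$ is regular, and $P_1$ has the atoms $0$ and $m_1+v_1/m_1$. For $n=2$, condition \eqref{test} says that $m+V/m=m\cdot\CRF$ is strictly increasing over the two nodes. The function $m^2+V$ is linear for a two-point distribution. Hence, for $n=3$, the condition says that $m^2\cdot\CRF$ is strictly convex over the three nodes.

Later steps impose further restrictions. Suppose that the RFV is $0.5$, $1.5$ and $3.5$ at the means $1$, $1/2$ and $1/4$. Here $P_3(m)=m-m^2/2$, which belongs to the binomial distribution with two trials. At the mean $4/3$ the RFV must therefore have been at least $0.25$. With the value $0.2$ instead, any three of the four points are attainable, but no frailty distribution attains all four.

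The same criterion characterizes whole curves, without any smoothness assumption.

\begin{corollary}\label{curve}
Let $0\le a<b\le\infty$. A function $V:(a,b)\to(0,\infty)$ is the restriction of the variance function of a frailty distribution with infinite support if and only if its values at every finite set of nodes are regular.
\end{corollary}

Suppose that a smooth, strictly decreasing $S$ and a continuous positive RFV are given on an open time interval. Define $\mu$ by \eqref{clock} and $V$ by $V(\mu(t))=\mu(t)^2\RFV(t)$. If $V$ is a variance function, then the choice $d\Lambda=d(-\ln S)/\mu$ reproduces $\RFV(t)$ and $S(t)/S(t_0)$ from any time $t_0$ in the interval onwards. If it is not, no model of the form \eqref{haz} produces the two functions.

\subsection{Sharp bounds for the RFV and the cure rate}

For regular data and a point $m>0$ that is not a node, let $B(m)$ be the open interval between $P_{n-1}(m)$ and $P_n(m)$ if $m<m_n$, and let $B(m)=(P_n(m),\infty)$ if $m>m_n$.

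\begin{theorem}\label{bounds}
Let $v$ be regular.
\begin{enumerate}
\item[(a)] The interval $B(m)$ is non-empty. If $\nu$ attains $v$ and $m\in M(\nu)$, then $V_\nu(m)$ lies in the closure of $B(m)$. Every point of $B(m)$ is such a value.
\item[(b)] Let $n$ be odd, and let $\pi^*$ be the mass at zero of the first link of $P_n$, tilted to have mean $m_1$. Over all distributions that attain $v$, the cure rate among survivors with mean frailty $m_1$ has supremum $\pi^*$ and minimum $0$.
\end{enumerate}
\end{theorem}

The proofs of Corollary~\ref{curve} and Theorem~\ref{bounds} are in Appendix~\ref{appC}. For the three values in the binomial example, $\pi^*=(7/8)^2$. For even $n$, a valid upper bound is obtained by discarding $v_n$.

Part (b) makes precise the diagnostic proposed by Bardo and Unkel (2023). Finitely many regular values of the RFV can rule out a large cure rate. Without further assumptions they cannot establish a positive one, however steeply they increase.

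\subsection{Peaks, troughs and the selection they require}

A \emph{pattern} is a sequence $r=(r_0,\dots,r_n)$ of positive numbers with $r_0<r_1>r_2<\cdots$. A distribution $\nu$ \emph{displays} $r$ with selection ratio $\mu_0/\mu_n$ if there are means $\mu_0>\dots>\mu_n$ in $M(\nu)$ with $R_\nu(\mu_i)=r_i$. Nothing is assumed about the RFV between these points. Two distributions are \emph{similar} if they are equivalent after a rescaling of $Z$. Turning points, that is, strict local extrema of $R_\nu$, are counted on all of $M(\nu)$ and listed in the order of time.

\begin{theorem}\label{pattern}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For any positive numbers $w_1>w_2<w_3>\cdots$, $n-1$ in all, there is exactly one distribution of index $n$, up to similarity, whose RFV has these successive turning values and no other turning points.
\item[(b)] For a pattern $r=(r_0,\dots,r_n)$, let $\nu_r$ be the distribution in (a) with turning values $r_1,\dots,r_{n-1}$. Let $\rho(r)$ be its selection ratio between the level $r_0$ on its first monotone branch and the level $r_n$ on its last. Every frailty distribution that displays $r$ does so with selection ratio at least $\rho(r)$. Equality is possible only for distributions similar to $\nu_r$.
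\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appD}. The distribution $\nu_r$ has $\lceil n/2\rceil+1$ classes, and it has a cure rate exactly when the pattern ends with a rise. By part (a), the heights of the peaks and troughs alone determine the hazard ratios between these classes. Bardo and Unkel (2023) saw at most four stationary points in their simulations of $k$-point frailties. Four classes already allow five, with arbitrary alternating heights.

Put $c_i=1+r_i$. For a single rise, the least selection ratio is $c_1/c_0$ by Theorem~\ref{interp}. For a single peak, $\nu_r$ is a two-point distribution, and \eqref{bd} shows that its CRF is $c_1\{1-(1/m-1)^2\}$ after rescaling. Hence
\[
\rho(r_0,r_1,r_2)=\frac{1+\sqrt{1-c_2/c_1}}{1-\sqrt{1-c_0/c_1}} .
\]
For instance, a CRF that rises from $1.5$ to $2$ requires a selection ratio of $4/3$, but one that then returns to $1.5$ requires a ratio of $3$. If the CRF never exceeds $2$ during this period, \eqref{clock} shows that at least two thirds of the initially event-free clusters must have an event in it. Such a peak in a period with fewer events cannot come from any time-invariant shared frailty.

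\section{Discussion}\label{disc}

Discrete frailties are usually adopted because latent classes are plausible in the application. Our results give them a second role. On the mean frailty scale, they and their chains mark the limits of what selection can do under any frailty distribution. If a trajectory violates Theorem~\ref{interp} or Theorem~\ref{pattern}, a more flexible distribution will not help, and model \eqref{haz} itself has to be changed, for example to a time-varying or correlated frailty model.

The results have three limitations. First, they concern population quantities, and a formal test would have to allow for sampling error in both the CRF and the scale \eqref{clock}. Second, an attainable trajectory shows that selection is a possible explanation along the observed time path. It does not exclude time-varying frailty, nor does it verify the model for the whole joint distribution. Third, fitted chains and the distributions $\nu_r$ are unique solutions of finite systems of equations, but we have closed forms only in small cases.

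It would be useful to know the counterpart of Theorem~\ref{pattern}(b) in which the fall in survival probability is minimized in place of the fall in mean frailty. Given an upper bound on the RFV, equation \eqref{clock} yields a bound on that scale, which we do not claim to be sharp.

\appendix

\section{Proof of Theorem \ref{cross}}\label{appA}

\begin{lemma}\label{alt}
Let $\nu$ and $\tilde\nu$ be inequivalent and finitely supported, with variance functions $V$ and $\tilde V$, and let $I=M(\nu)\cap M(\tilde\nu)$ be non-empty. Then $D=\tilde V-V$ has a finite number $q$ of zeros in $I$. Label the distributions so that $D>0$ near the left end of $I$. Then there are points $y_0<\dots<y_{q+2}$ such that $y_0,y_2,\dots$ are atoms of $\tilde\nu$ and $y_1,y_3,\dots$ are atoms of $\nu$.
\end{lemma}

\begin{proof}
We use induction on the number of points in the union of the supports. A common translation only shifts the argument of the variance functions, so we may assume that the smallest of these points is $0$.

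Let $\nu_1$ be the size-biased distribution, proportional to $z\,\nu(dz)$, and put $f(m)=m+V(m)/m$. This is the mean of the size-biased version of the tilt with mean $m$. If $\nu$ has support $\{0,z\}$, then $f\equiv z$. Otherwise $\nu_1$ has a variance function $V_1$, and $f$ maps $M(\nu)$ onto $M(\nu_1)$. Size-biasing commutes with tilting, and the derivative of a tilted mean with respect to $\theta$ is the tilted variance. Hence
\[
V_1(f(m))=f'(m)V(m),
\]
so $f'>0$, and the inverse $g$ of $f$ satisfies $g'(y)=g(y)\{y-g(y)\}/V_1(y)$. Define $\tilde\nu_1,\tilde f,\tilde V_1,\tilde g$ in the same way, and note that $D=m(\tilde f-f)$.

\emph{Finiteness.} If $f$ or $\tilde f$ is constant, then $q\le1$. Otherwise the zeros of $D$ correspond, with their order and multiplicities, to the zeros of $E=g-\tilde g$ in $I_1=M(\nu_1)\cap M(\tilde\nu_1)$. If $I_1$ is empty there are none. If it is not, put $D_1=\tilde V_1-V_1$. Then
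\[
E'=\frac{y-g-\tilde g}{V_1}\,E+\frac{\tilde g\,(y-\tilde g)}{V_1\tilde V_1}\,D_1 .
\]
The coefficient of $D_1$ is positive. With an integrating factor we obtain
\begin{equation}\label{rolle}
(hE)'=h_1D_1
\end{equation}
for positive analytic functions $h,h_1$ on $I_1$. If $\nu_1$ and $\tilde\nu_1$ are equivalent, $hE$ is constant. The constant is not zero, since $D\not\equiv0$, and so $q=0$. If they are not equivalent, the induction hypothesis applies to them, because the point $0$ has been removed. Then $D_1$ has a finite number $q_1$ of zeros, and Rolle's theorem gives $q\le q_1+1$.

\emph{Alternation.} Let $D>0$ near the left end of $I$. Then $0$ is an atom of $\tilde\nu$, since otherwise $\tilde V$ would tend to zero at that end and $V$ would not.

If $q=0$, choose $m$ with $\tilde f(m)>f(m)$. Take $y_0=0$, let $y_1\le f(m)$ be the smallest positive atom of $\nu$, and let $y_2\ge\tilde f(m)$ be the largest atom of $\tilde\nu$.

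If $q=1$ and one of $f,\tilde f$ is constant, then $\tilde f-f$ passes from positive to negative. Thus $\tilde f\equiv z$ and $f$ increases through $z$. So $\nu$ has atoms in both $(0,z)$ and $(z,\infty)$, which together with $0$ and $z$ give the four points.

In the remaining case, $q\ge1$ and the induction hypothesis applies to $\nu_1,\tilde\nu_1$. If $D_1<0$ near the left end of $I_1$, it yields $q_1+3\ge q+2$ positive alternating points, beginning with an atom of $\nu$. We place $0$ in front of them. Suppose instead that $D_1>0$ near the left end of $I_1$. Since $\tilde f>f$ to the left of the first zero of $D$, we have $E>0$ to the left of the first zero $y^*$ of $E$. So $hE$ decreases somewhere to the left of $y^*$, and by \eqref{rolle} $D_1$ has a zero there. Rolle's theorem supplies $q-1$ further zeros at or after $y^*$. Hence $q_1\ge q$, and the induction hypothesis yields at least $q+3$ alternating points, beginning with an atom of $\tilde\nu$.
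\end{proof}

\begin{proof}[Proof of Theorem \ref{cross}]
Let $\nu$ have $k$ atoms, and first let $\tilde\nu$ have finite support.

Suppose that $d=2k-2$. An alternating sequence has at most $2k+1$ points, so $q\le d$. If $q=d$, the sequence begins with an atom of $\tilde\nu$. Thus $D$ starts positive and, after an even number of zeros, ends positive.

Suppose that $d=2k-3$. Now $\nu$ has only $k-1$ positive atoms. A sequence beginning with $\tilde\nu$ has at most $2k-1$ points, and one beginning with $\nu$ has at most $2k$. Again $q\le d$. If $q=d$, then $D$ starts negative and, after an odd number of zeros, ends positive.

If both indices equal $d$, the union of the supports has at most $d+2$ points, which proves (b).

For general $\tilde\nu$ we use the theorem of Richter (1957): given finitely many integrable functions, some finitely supported probability distribution has the same integrals. Applied to the functions $z^le^{\theta z}$, it gives a finitely supported distribution whose variance function agrees with $V_{\tilde\nu}$, to any given order, at finitely many given points. A violation of (a) is witnessed by finitely many zeros and one point where $D\ne0$. It would therefore also occur with finite support.
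\end{proof}

\section{Chains as limits of frailty distributions}\label{appB}

We repeatedly use the following fact. Suppose that distributions on a fixed compact interval converge weakly to a frailty distribution $\nu$. Their moment generating functions then converge locally uniformly with all derivatives. So their variance functions converge locally uniformly on $M(\nu)$, and their tilts with a given mean in $M(\nu)$ converge weakly.

\paragraph{Coordinates.}
An \emph{arch} is the interval between two consecutive atoms of the same link. A chain of index $n$ has $K=\lceil n/2\rceil$ arches $[a_i,b_i]$, with $b_i\le a_{i+1}$, and $a_1=0$ exactly when $n$ is odd. Let $\theta_i$ be the tilt of the relevant link that gives $a_i$ and $b_i$ equal mass. Put
\[
\tau_i=\begin{cases}\exp(\theta_i-\theta_{i+1})&\text{if arches $i$ and $i+1$ belong to the same link,}\\ b_i-a_{i+1}&\text{otherwise.}\end{cases}
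\]
Thus $\tau_i>0$ in the first case and $\tau_i\le0$ in the second. Let $\xi$ consist of the lengths $b_i-a_i>0$, the numbers $\tau_1,\dots,\tau_{K-1}\in\mathbb R$ and, for even $n$, the number $a_1>0$. These coordinates identify the chains of index $n$ with an open subset of $\mathbb R^n$. We write $P_\xi$ for the chain with coordinates $\xi$. The distributions of index $n$ form the open part on which all $\tau_i>0$.

For $\varepsilon>0$ we define a single distribution $\nu(\xi,\varepsilon)$. Now set $\theta_1=0$ and $\theta_{i+1}=\theta_i-\ln\{\max(\tau_i,0)+\varepsilon\}$. Let $\kappa_0=\delta_{a_1}$, $\kappa_K=\delta_{b_K}$ and
\[
\kappa_i=\delta_{b_i}+\exp\{-(a_{i+1}-b_i)(\theta_i+\theta_{i+1})/2\}\,\delta_{a_{i+1}},\qquad 0<i<K .
\]
Then $\nu(\xi,\varepsilon)$ is the probability distribution $\sum_ic_i\kappa_i$ for which the masses $W_i(\theta)=c_i\int e^{\theta z}\kappa_i(dz)$ satisfy $W_{i-1}(\theta_i)=W_i(\theta_i)$. It depends continuously on $\xi$ and has at most $2K\le n+1$ atoms. If all $\tau_i\ge0$, it has index $n$.

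\begin{lemma}\label{limit}
Let $\xi_j\to\xi$ and $\varepsilon_j\downarrow0$, and let arch $i$ belong to the link $\nu$ of $\xi$. Then suitable tilts of $\nu(\xi_j,\varepsilon_j)$ converge weakly to $\nu$. The same holds for the link of $\xi_j$ that contains arch $i$.
\end{lemma}

\begin{proof}
Let $\nu$ consist of arches $p,\dots,q$, and tilt by $\theta_i$. We suppress $j$. The differences $\theta_l-\theta_i$ converge for $p\le l\le q$. They tend to $+\infty$ for $l>q$ and to $-\infty$ for $l<p$.

The function $\ln(W_l/W_{l-1})$ vanishes at $\theta_l$. Its derivative is the difference of the tilted means of $\kappa_l$ and $\kappa_{l-1}$, which is at least $b_l-a_l$. Hence, at $\theta_i$, the ratio $W_l/W_{l-1}$ tends to $0$ for $l>q$ and to $\infty$ for $l<p$. In the limit all mass is carried by $\kappa_{p-1},\dots,\kappa_q$.

If $q<K$, put $\gamma=a_{q+1}-b_q$. For $\theta-\theta_i$ bounded, the tilted mean of $\kappa_q$ exceeds $b_q$ by at most $\gamma e^{-\gamma A}$, where $A=(\theta_q+\theta_{q+1})/2-\theta\to\infty$. This tends to zero uniformly in $\gamma\ge0$. In the same way $\kappa_{p-1}$ concentrates at $a_p$. The measures between these two are eventually point masses. The limit is therefore supported on the atoms of $\nu$, and the logarithm of its mass ratio across arch $l$ is $(b_l-a_l)\lim(\theta_i-\theta_l)$. This is a tilt of $\nu$.

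A link of $\xi_j$ is given by the same construction, restricted to its own arches and with $\varepsilon=0$. The same argument applies to it.
\end{proof}

It follows that $V_{\nu(\xi,\varepsilon)}(m)\to P_\xi(m)$ as $\varepsilon\to0$, locally uniformly on $\{\xi:P_\xi(m)>0\}$, and that $P_\xi(m)$ is continuous on this set. By \eqref{bd}, it is also continuous at every $\xi$ whose largest atom is at most $m$.

The values of any chain $Q$ at finitely many positive points are a limit of attainable data, even if some of them are zero. Indeed, shrink each link slightly towards its midpoint, add a very short two-point link around each of the points where $Q$ vanished, and apply Lemma~\ref{limit}. So the next lemma applies to the values of chains.

\begin{lemma}\label{sign}
Let $\nu$ have index $d$, and let $p_0<\dots<p_d$ lie in $M(\nu)$. Let $(u_0,\dots,u_d)$ be a limit of data attainable at these points. If
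\[
(-1)^{d-i}\{u_i-V_\nu(p_i)\}\le0\qquad(i=0,\dots,d),
\]
then equality holds for every $i$.
\end{lemma}

\begin{proof}
Suppose that the inequality at $p_l$ is strict. On a neighbourhood of $\nu$ among the distributions of index $d$, evaluation at the other $d$ points is continuous, and it is injective by Theorem~\ref{cross}(b). By invariance of domain it is an open map. We can therefore perturb $\nu$ so that all $d+1$ inequalities are strict. They remain strict when $u$ is replaced by nearby attainable data. The difference of the two variance functions then has $d$ zeros to the left of $p_d$ and is negative at $p_d$. This contradicts Theorem~\ref{cross}(a).
\end{proof}

\section{Proofs of Theorem \ref{interp}, Corollary \ref{curve} and Theorem \ref{bounds}}\label{appC}

Let $\mathcal R_n$ be the set of regular data, and let $\mathcal K_n$ be the closure in $(0,\infty)^n$ of the attainable data. Call $v$ \emph{singular} if, for some $d<n$, a distribution of index $d$ attains $d+1$ of its values.

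\begin{proof}[Proof of Theorem \ref{interp}]
\emph{Step 1: comparison and uniqueness.}
Let $P$ be fitted to $v$. Let $Q$ be a chain, or a variance function, with the same values at the nodes. We claim that
\begin{equation}\label{markov}
\{Q(m)-P(m)\}\prod_{i=1}^n(m-m_i)\ge0
\end{equation}
for all $m>0$ if $Q$ is a chain, and on the mean interval of $Q$ otherwise. A link of $P$ lying entirely to the right of $m$ has even index, so it contains an even number of nodes. If $m$ is in no link, the product is therefore positive and $P(m)=0$. If $m$ is in a link and is not a node, apply Lemma~\ref{sign} to that link, with its nodes and $m$ as the points. This proves \eqref{markov}. If $Q$ is also fitted, exchanging the roles gives $P=Q$.

\emph{Step 2: regular data are attainable.}
Let $U$ be the set of chains of index $n$ in which each link contains as many nodes as its index. It is non-empty, since it includes every distribution of index $n$ whose mean interval contains all nodes. It is open, since a small change of coordinates keeps the nodes inside the links and can merge links but not split them. Evaluation at the nodes, $F:U\to\mathbb R^n$, is continuous and injective. By invariance of domain, $\mathcal R_n=F(U)$ is open and $F^{-1}$ is continuous.

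Take a closed ball $C\subset\mathcal R_n$ centred at $v$. Let $F_\varepsilon(\xi)$ be the values of the variance function of $\nu(\xi,\varepsilon)$ at the nodes. On the compact set $F^{-1}(C)$, these maps are defined and continuous for small $\varepsilon$, and they converge uniformly to $F$. Hence
\[
u\longmapsto v+u-F_\varepsilon(F^{-1}(u))
\]
maps $C$ into itself. By Brouwer's theorem it has a fixed point $u_\varepsilon$. Then $\nu(F^{-1}(u_\varepsilon),\varepsilon)$ attains $v$, and $u_\varepsilon\to v$.

For fixed small $\varepsilon$, the argument still works after a sufficiently small modification of $\nu(\xi,\varepsilon)$. Convolve it with the uniform distribution on $[0,\eta]$, and mix it with weight $\eta$ with the uniform distribution on $[0,\bar z]$. For any large $\bar z$ and small enough $\eta$, this gives an attaining distribution with a density and with mean interval $(0,\bar z)$.

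Thus regular data are interior points of $\mathcal K_n$. By Lemma~\ref{sign}, singular data are not. So regular data are never singular.

\emph{Step 3: the recursion.}
Put
\[
\Omega_n=\{v:(v_1,\dots,v_{n-1})\in\mathcal R_{n-1},\ v_n>P_{n-1}(m_n)\}.
\]
We prove by induction that $\mathcal R_n=\Omega_n$, that this set is connected, and that it contains every non-singular point of $\mathcal K_n$. For $n=1$ this is clear. Let $n\ge2$. The node $m_n$ is either in the last link of $P_{n-1}$ or at or beyond its largest atom. So $P_{n-1}(m_n)$ is continuous in the data, and $\Omega_n$ is connected.

Let $v\in\mathcal K_n$ be non-singular. Its first $n-1$ values are regular by induction. If $v_n\le P_{n-1}(m_n)$, then $m_n$ is in the last link of $P_{n-1}$. Lemma~\ref{sign} then forces equality, and $v$ would be singular. Hence $v\in\Omega_n$. In particular, $\mathcal R_n\subset\Omega_n$.

No point of $\Omega_n$ is singular. Otherwise the $d+1$ values in question would include $v_n$. The chain $P_{n-1}$ would agree with the first $d$ of them and lie strictly below the last, contrary to Lemma~\ref{sign}.

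As $\mathcal R_n$ is open and non-empty, it remains to prove that it is closed in $\Omega_n$.

\emph{Step 4: a non-singular limit $v\in(0,\infty)^n$ of regular data is regular.}
Pass to a subsequence along which the fitted chains divide the nodes into the same blocks. Fix a block of $d$ nodes, and let $\nu^j$ be the corresponding links, each with $k$ atoms. Let $\pi_i^j$ be the tilt of $\nu^j$ with mean $m_i$. We may assume that the atoms converge in $[0,\infty]$. The variances are bounded, so we may also assume that $\pi_i^j$ converges weakly to a distribution $\pi_i$, which has mean $m_i$.

For nodes $m_i<m_l$ in the block, $\pi_i^j$ is proportional to $e^{-s_jz}\pi_l^j$ with $s_j>0$, and we may assume that $s_j\to s\in[0,\infty]$. If $s<\infty$, then $\pi_i$ and $\pi_l$ are equivalent, and $s>0$ because their means differ. If $s=\infty$, no atom of $\pi_i$ exceeds an atom of $\pi_l$. This follows from the inequality
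\[
\pi_i^j\{z\}\,\pi_l^j\{z'\}=e^{-s_j(z-z')}\,\pi_i^j\{z'\}\,\pi_l^j\{z\}\le e^{-s_j(z-z')}
\]
for atoms $z,z'$ of $\nu^j$.

Call $m_i$ \emph{good} if $\pi_i$ has variance $v_i$. If the atoms stay bounded, all nodes are good; this is always so when $d=1$. In any case, all nodes of the block except possibly the largest are good. Indeed, by Jensen's inequality the density of $\pi_i^j$ with respect to $\pi_l^j$ is at most $e^{-s_j(z-m_l)}$. Since $s>0$, this makes $z^2$ uniformly integrable.

The distinct equivalence classes of the $\pi_i$ at good nodes thus form a chain, whose atoms are limits of atoms of $\nu^j$. A chain with $k'$ distinct atoms has index at most $2k'-2$, and at most $2k'-3$ if one of them is zero. For odd $d$, one of the $k$ limiting atoms is zero, and it is either used or lost. So the index of our chain is at most $d$. It is at most $d-2$ if an atom tends to infinity.

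On the other hand, $v$ is non-singular, so no link of this chain contains more good nodes than its index. As there are at least $d-1$ good nodes, no atom tends to infinity. Hence all $d$ nodes are good, and each link contains exactly as many nodes as its index. The chains from different blocks keep their order in the limit, and together they form a chain fitted to $v$. This completes the induction and proves (a).

\emph{Step 5: conclusion.}
Attainable data that are not singular are regular by Step 3. If they are singular, with $d+1$ values attained by a distribution $\nu$ of index $d<n$, then every attaining distribution is equivalent to $\nu$ by Theorem~\ref{cross}(a). Together with Step 2, this proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{curve}]
Necessity follows from Theorem~\ref{interp}(b). For sufficiency, let $\nu_j$ attain the values of $V$ at the first $j$ points of a dense sequence in $(a,b)$. By the case $n=3$ of Theorem~\ref{interp}, the functions $m^2+V$ and $m^2+V_{\nu_j}$ are convex. Hence $V$ is continuous and $V_{\nu_j}\to V$ locally uniformly.

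We finish as in the convergence theorem of Mora (1990). Tilt each $\nu_j$ to a fixed mean $m^*\in(a,b)$. Its cumulant generating function takes the value $\int_{m^*}^mu\,du/V_{\nu_j}(u)$ at $\theta=\int_{m^*}^mdu/V_{\nu_j}(u)$. These functions therefore converge on an open interval containing zero, to the function given by the same formulae with $V$. By the continuity theorem for moment generating functions, the $\nu_j$ converge to a distribution on $[0,\infty)$ whose variance function is $V$ on $(a,b)$. Its support is infinite because regular data are non-singular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounds}]
(a) The bounds follow from \eqref{markov}, applied to $P_n$ and to $P_{n-1}$. For $m>m_n$ the rest is Theorem~\ref{interp}. Let $m<m_n$, and let $A$ be the open set of those $u>0$ for which the data remain regular when $(m,u)$ is added. Then $A\subset B(m)$. The set $A$ is non-empty, since Step 2 provides an attaining distribution with a density whose mean interval contains $m$.

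Suppose that $A$ has a boundary point $u\in B(m)$. By Step 3 the enlarged data are singular. So $(m,u)$ and $d$ of the original points lie on the variance function of a distribution of index $d$. Let $e$ be the number of those $d$ nodes that exceed $m$. The chain $P_n$ agrees with all $d$ values. So does $P_{n-1}$, except that it lies below $v_n$ at the largest node $m_n$. Lemma~\ref{sign} therefore gives $(-1)^e\{P(m)-u\}\ge0$ for both $P=P_n$ and $P=P_{n-1}$. This is impossible for $u$ strictly between these two values. Hence $A=B(m)$.

(b) Let $\nu$ have an atom at zero, and let $\pi(m)$ be its mass under the tilt with mean $m$. Then $(\ln\pi)'=-m/V_\nu$ and $\pi(0+)=1$, so
\[
\pi(m_1)=\exp\Big\{-\int_0^{m_1}\frac{m\,dm}{V_\nu(m)}\Big\}.
\]
For odd $n$, the first link of $P_n$ has an atom at zero and contains $m_1$. By \eqref{markov}, $V_\nu\le P_n$ on $(0,m_1)$. Hence $\pi(m_1)\le\pi^*$.

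The distributions $\nu(F^{-1}(u_\varepsilon),\varepsilon)$ of Step 2 attain $v$. By Lemma~\ref{limit}, their tilts with mean $m_1$ converge to that of the first link. Their positive atoms stay away from zero, so their cure rates tend to $\pi^*$. An attaining distribution with a density has cure rate zero.
\end{proof}

\section{Proof of Theorem \ref{pattern}}\label{appD}

We write the RFV as a function of $x=-\ln m$, which increases with time. Rescaling $Z$ translates $x$, and Theorem~\ref{cross} applies to differences of these curves. For a distribution of index $n$, the curve starts at $0$. It ends at $0$ if $n$ is even, and tends to $\infty$ as $x\to\infty$ if $n$ is odd.

We need an elementary counting rule. If an analytic function $D\not\equiv0$ is alternately $\le0$ and $\ge0$ at $N$ increasing points, then it has at least $N-1$ zeros between the first and last point inclusive, even if zeros at these two points are counted only once. To see this, note that $D(p)\le0\le D(q)$ with $p<q$ gives a zero in $[p,q]$ at which $D'\ge0$. The reverse signs give a zero at which $D'\le0$. A zero chosen for two adjacent intervals is therefore multiple.

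\emph{Step 1: the map to turning values.}
A curve $R$ of index $d$ has at most $d-1$ turning points. Otherwise $R(x+h)-R(x)$ would have $d$ zeros for small $h>0$, contrary to Theorem~\ref{cross}(b).

If the largest atom is fixed at $1$, the similarity classes of index $n$ form a manifold of dimension $n-1$. Let $\mathcal T$ consist of the classes with exactly $n-1$ turning points. Turning points persist under small perturbations, and no further ones can appear. So $\mathcal T$ is open, and the turning points and their values are continuous on it. This defines a continuous map $\Phi$ from $\mathcal T$ to the open convex set $\mathcal W\subset\mathbb R^{n-1}$ of positive sequences $w_1>w_2<\cdots$.

The set $\mathcal T$ is non-empty. Indeed, a chain $\xi$ of index $n$ with all $\tau_i=0$ consists of touching two-point links, and its RFV has $n$ monotone branches. It takes the values of some pattern at $n+1$ points inside its links. Hence $\nu(\xi,\varepsilon)$ belongs to $\mathcal T$ for small $\varepsilon$.

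\emph{Step 2: local monotonicity.}
Write $\tilde w\succeq w$ if the peaks of $\tilde w$ are at least as high as those of $w$ and its troughs are at least as low. Fix $r_0$ and $r_n$. For $G\in\mathcal T$ such that $(r_0,\Phi(G),r_n)$ is a pattern, let $X(G)$ be the distance in $x$ from the level $r_0$ on the first branch to the level $r_n$ on the last. We claim that every such class has a neighbourhood in which
\begin{equation}\label{mono}
G\ne H\ \text{ and }\ \Phi(G)\succeq\Phi(H)\quad\Longrightarrow\quad X(G)>X(H).
\end{equation}

Translate both curves so that their first branches reach $r_0$ at $x_0=0$. Let $x_1,\dots,x_{n-1}$ be the turning points of $G$, and put $x_n=X(G)$. In a small enough neighbourhood, $x_i$ lies on one of the two branches of $H$ adjacent to its $i$th turning point, and $x_n$ lies on its last branch. Hence $(-1)^{i-1}(R_G-R_H)(x_i)\ge0$ for $0\le i<n$. If $X(G)\le X(H)$, this also holds for $i=n$. The counting rule then gives $n$ zeros, contrary to Theorem~\ref{cross}(b). This proves \eqref{mono}.

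Suitable levels $r_0,r_n$ exist for every class, so $\Phi$ is locally injective. By invariance of domain it is a local homeomorphism.

\emph{Step 3: $\Phi$ is proper.}
Let $\Phi(G_j)\to w\in\mathcal W$. Represent $G_j$ by the distribution $\pi_j$ of survivors at the first peak, scaled to mean one, and measure generic time $\Lambda$ from that peak. If $e_2$ and $e_3$ are the second and third moments of $\pi_j$, the derivative of $\ln(1+\RFV)$ at $\Lambda=0$ is $2e_2-1-e_3/e_2$. It vanishes, so $e_3=e_2(2e_2-1)$ is bounded.

A subsequence of the $\pi_j$ therefore converges weakly to a distribution $\pi$ with mean one, variance $w_1$ and index at most $n$. The RFVs converge locally uniformly in $\Lambda\ge0$. The RFV of a finitely supported distribution tends to $0$ or $\infty$ as $\Lambda\to\infty$ (Bardo and Unkel, 2023, Proposition 1). Between its first and last turning points, the RFV of $\pi_j$ stays in a fixed compact subset of $(0,\infty)$. So the turning times are bounded. Along a subsequence they converge to $0=\Lambda_1<\dots<\Lambda_{n-1}$, where the inequalities are strict because consecutive entries of $w$ differ.

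The RFV of $\pi$ is monotone in alternating directions between these times and after the last one. The monotonicity is strict by analyticity. Thus $\Lambda_2,\dots,\Lambda_{n-1}$ are turning points. The RFV decreases just after $0$ and tends to $0$ as $\Lambda\to-\infty$, so it has another turning point at some $\Lambda\le0$. By Step 1, $\pi$ has index $n$. Hence no atoms merge or disappear, and the subsequence converges in $\mathcal T$.

A proper local homeomorphism into the connected set $\mathcal W$ is a finite covering. So all $w\in\mathcal W$ have the same positive number of preimages.

\emph{Step 4: this number is one.}
Suppose that $G\ne H$ both have turning values $(b,a,b,a,\dots)$, where $b>a>0$. Align their first peaks at $x_1$. Then $D=R_G-R_H$ has a multiple zero at $x_1$, which for $n=2$ already contradicts Theorem~\ref{cross}(b).

Let $n\ge3$, and let $x_1,\dots,x_{n-1}$ be the turning points of $G$. We may assume that the last turning point $\tilde x$ of $H$ satisfies $\tilde x\ge x_{n-1}$. Since $a\le R_H\le b$ on $[x_1,\tilde x]$, the function $D$ alternates weakly at $x_1,\dots,x_{n-1}$. This gives $n-2$ zeros, and the multiple zero at $x_1$ gives one more.

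If $D(x_{n-1})=0$, both curves are stationary there, which gives an $n$th zero. Otherwise $\tilde x>x_{n-1}$, and $D$ has opposite strict signs at these two points, where $R_G$ is extended by zero if necessary. There is then an $n$th zero between them. It lies in both domains, because $R_H$ is positive there. Either case contradicts Theorem~\ref{cross}(b).

Hence $\Phi$ is a homeomorphism onto $\mathcal W$. This proves (a), and it shows that $\rho$ is continuous.

\emph{Step 5: optimality among distributions of index $n$.}
Let $G$ have index $n$ and display $r$. Between successive points of the pattern, the derivative of its RFV takes alternating signs. So $G\in\mathcal T$, the first and last points lie on the first and last branches, and the point with value $r_i$, $0<i<n$, lies on a branch adjacent to the $i$th turning point. It follows that $\Phi(G)\succeq w=(r_1,\dots,r_{n-1})$ and that the selection ratio is $e^{X(G)}$.

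By \eqref{mono}, $X\circ\Phi^{-1}$ is strictly increasing along the segment from $w$ to $\Phi(G)$. Hence the ratio is at least $\rho(r)$, with equality only if $G$ is the class of $\nu_r$.

\emph{Step 6: all other distributions.}
Let $\nu$ display $r$ at $\mu_0>\dots>\mu_n$, and suppose that it does not have index $n$. By Step 1 it does not have a smaller index either. So its $n+1$ values are regular, by Theorem~\ref{interp}(b). Let $P$ be the chain fitted at $\mu_n,\dots,\mu_1$. Condition \eqref{test} gives
\[
P(\mu_0)/\mu_0^2<r_0<r_1=P(\mu_1)/\mu_1^2 .
\]
Thus $P(m)/m^2=r_0$ at some $\mu_0'\in(\mu_1,\mu_0)$.

Keep the last link of $P$ fixed. Rescale the preceding links upwards, one after another, until consecutive links touch, and move the points $\mu_0',\mu_1,\dots,\mu_n$ with their links. This preserves their order and the values of the RFV, and it does not increase the ratio of the first point to the last.

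The resulting chain $\xi$ has all $\tau_i\ge0$. Hence $\nu(\xi,\varepsilon)$ has index $n$, and at the moved points it displays patterns that tend to $r$ as $\varepsilon\to0$. By Step 5 and the continuity of $\rho$,
\[
\mu_0/\mu_n>\mu_0'/\mu_n\ge\rho(r).
\]
This proves (b). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson JE, Louis TA, Holm NV, Harvald B (1992) Time-dependent association measures for bivariate survival distributions. J Am Stat Assoc 87:641--650

Bardo M, Unkel S (2023) The shape of the relative frailty variance induced by discrete random effect distributions in univariate and multivariate survival models. arXiv:2303.04915

Bardo M, Hens N, Unkel S (2024) On the Addams family of discrete frailty distributions for modelling multivariate case I interval-censored data. arXiv:2406.00804

Bar-Lev SK (2026) From counting to continuous natural exponential families. arXiv:2610.05478

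Bar-Lev SK, Bshouty D, Enis P (1992) On polynomial variance functions. Probab Theory Relat Fields 94:69--82

Chen X (2015) Natural exponential families: resolution of a conjecture and existence of reduction functions. arXiv:1510.03966

Clayton DG (1978) A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. Biometrika 65:141--151

Davis C (1957) Extrema of a polynomial. Am Math Mon 64:679--680

Enki DG, Noufaily A, Farrington CP (2014) A time-varying shared frailty model with application to infectious diseases. Ann Appl Stat 8:430--447

Farrington CP, Unkel S, Anaya-Izquierdo K (2012) The relative frailty variance and shared frailty models. J R Stat Soc B 74:673--696

Hougaard P (1984) Life table methods for heterogeneous populations: distributions describing the heterogeneity. Biometrika 71:75--83

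Hougaard P (2000) Analysis of Multivariate Survival Data. Springer, New York

Karlin S, Studden WJ (1966) Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York

Krein MG, Nudelman AA (1977) The Markov Moment Problem and Extremal Problems. American Mathematical Society, Providence

Letac G, Mora M (1990) Natural real exponential families with cubic variance functions. Ann Stat 18:1--37

Mora M (1990) La convergence des fonctions variance des familles exponentielles naturelles. Ann Fac Sci Toulouse Math (5) 11:105--120

Morris CN (1982) Natural exponential families with quadratic variance functions. Ann Stat 10:65--80

Mycielski J, Paszkowski S (1960) A generalization of Chebyshev polynomials. Bull Acad Polon Sci 8:433--438

Oakes D (1989) Bivariate survival models induced by frailties. J Am Stat Assoc 84:487--493

Pinkus A (1988) On smoothest interpolants. SIAM J Math Anal 19:1431--1441

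Richter H (1957) Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. Bl Dtsch Ges Versicherungsmath 3:147--162

Tornheim L (1950) On $n$-parameter families of functions and associated convex functions. Trans Am Math Soc 69:457--467

Wienke A (2010) Frailty Models in Survival Analysis. Chapman \& Hall/CRC, Boca Raton

\endgroup
\end{document}
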